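# What Lyapunov Model Predictive Control Inherits: Verified Terminal Costs Can Give Near-Optimal or Arbitrarily Costly Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stabilizing Model Predictive Controller (MPC) can be learned by fitting a Lyapunov network to a demonstrator and using it as the terminal cost of a one-step problem. We ask which behaviours can result when the network is formally verified and the problem is solved globally. Suppose that the demonstrator is continuous and has one verified network. Suppose also that the prediction model has an output, such as a position, that ignores the input for one step and responds to it at every later step of the demonstrator. Then the same demonstrator has verified networks, with the same contraction factor and almost the same safe set, whose MPC imitates that of *any* prescribed continuous terminal cost. The imitation lasts any given number of steps, holds with probability close to one and tolerates model error. It applies while the interior of the safe set can be reached in one step and a small neighbourhood of the origin cannot. For controllable linear systems with invertible dynamics and fewer inputs than states, we deduce that the expected cost over verified networks has infimum equal to the optimal cost and supremum infinity. This holds for almost every stabilizing linear demonstrator, if the initial state has a density and the optimal trajectories stay strictly within the safe set and the input bounds. We also prove two forms of inheritance that hold when the MPC objective is unimodal or well conditioned.

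## I. Introduction

Many plants already run under a controller that is safe but not optimal. Learning from its data is attractive, because no dangerous exploration is needed. If the value function of this demonstrator is used as a terminal cost, the resulting MPC performs at least as well as the demonstrator [6]. Value functions are hard to learn and to certify, however, and stability requires only a Lyapunov inequality [2].

Neural Lyapunov MPC, proposed by Mittal et al. [1], builds on this observation. It learns a Lyapunov network from the demonstrator's transitions and places it in an MPC with horizon one. The network is the only channel through which the demonstrator reaches the new controller. Safety and stability are known to pass through this channel. We ask what else does. Does a good demonstrator protect the MPC from behaving badly? Does a poor one prevent it from behaving well?

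Our main result is that, under two assumptions on a delayed output, verification places almost no restriction on the transient behaviour. For any continuous reference terminal cost, we construct verified networks of the given demonstrator whose MPC follows the reference MPC with high probability, away from states that can nearly reach the origin in one step (Theorems 1 and 2). The networks have the architecture used in [1] and satisfy the Lyapunov inequality at every point of the safe set. Existing analyses bound the closed-loop cost from above in terms of a given terminal cost [1], [4], [5]. For underactuated linear systems, under the conditions of Corollary 1, we determine both ends of its range over verified terminal costs. Neither end depends on the demonstrator, so both questions have a negative answer.

The construction makes the MPC objective oscillate in the input. An example shows that near-optimality can be impossible with a unimodal objective (Theorem 3). If the objective is uniformly well conditioned, the MPC inherits the demonstrator's disturbance gains up to an explicit factor while the constraints are inactive (Theorem 4).

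## II. Preliminaries and Assumptions

*a) Plant, model and demonstrator:* Consider $x_{t+1}=f(x_t,u_t)$, where $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ is continuous and $f(0,0)=0$. The state constraint set $\mathbb X$ is compact. The input set $\mathbb U$ is compact and convex, with $0$ in its interior. Predictions use a continuous surrogate $\hat f$, and the stage cost is $\ell(x,u)=x^TQx+u^TRu$ with $Q,R\succ0$. The demonstrator is a continuous policy $K_0$ with closed loop $F(x)=f(x,K_0(x))$.

*b) Verified networks:* Following [1], [3], a *Lyapunov network* is a function
$$V(x)=x^T\big(l I+V_{net}(x)^TV_{net}(x)\big)x, \tag{1}$$
where $l>0$ and $V_{net}$ is a matrix-valued feedforward network. We assume that the demonstrator has one such certificate $V_0$. Write $\Omega(c)=\{x:V_0(x)\le c\}$, and normalize the safe set to $\mathbb X_s=\Omega(1)\subseteq\mathbb X$. For fixed $\lambda\in(0,1)$ and $\alpha>0$, and all $x\in\mathbb X_s$, we assume that $K_0(x)\in\mathbb U$ and
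$$V_0(F(x))\le\lambda V_0(x),\qquad \ell(x,K_0(x))\le\alpha(1-\lambda)V_0(x). \tag{2}$$
The second inequality is what the lower bound on $\alpha$ in [1] ensures.

For $r\in(0,1)$, let $\mathcal V_r$ be the class of Lyapunov networks $V\ge V_0$ such that

- $V(F(x))\le\lambda V(x)$ for every $x\in\mathbb X_s$, and
- some sublevel set $\mathbb S_V$ of $V$ satisfies $\Omega(1-r)\subseteq\mathbb S_V\subseteq\mathbb X_s$.

We call these networks *verified*. They certify the same demonstrator at the same rate and, for small $r$, on almost the same set.

*c) The MPC and its safety:* The MPC law $K_V(x)$ is the lexicographically smallest global minimizer over $u\in\mathbb U$ of
$$q_V(x,u)=\ell(x,u)+\alpha V(\hat f(x,u)). \tag{3}$$
It is Borel measurable. We omit the soft state constraints of [1]. In our results the minimizers predict a state in $\mathbb X_s$, so these penalties would not change them.

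If $\hat f=f$ and $V\in\mathcal V_r$, then (2) gives
$$q_V(x,K_V(x))\le q_V(x,K_0(x))\le\alpha V(x),\qquad x\in\mathbb X_s. \tag{4}$$
Hence $\mathbb S_V$ is invariant under the MPC, and the origin is exponentially stable on it. The total closed-loop cost $J_V(x_0)=\sum_{t\ge0}\ell(x_t,u_t)$ satisfies
$$J_V(x)\le q_V(x,K_V(x))\le\alpha V(x),\qquad x\in\mathbb S_V. \tag{5}$$

*d) Delayed outputs:* Theorems 1 and 2 use the following assumptions.

**Assumption 1.** There is a continuous $h:\mathbb R^n\to\mathbb R^p$ such that $\xi(x):=h(\hat f(x,u))$ does not depend on $u\in\mathbb U$.

**Assumption 2.** For every $x\in\mathbb X$ and $t\ge1$, the map
$$u\mapsto g_t(x,u):=h\big(F^t(\hat f(x,u))\big)$$
is non-constant on every nonempty open subset of $\{u\in\mathbb U:\hat f(x,u)\in\mathbb X_s\}$.

Assumption 1 concerns only the surrogate. It holds for every explicit Euler model of a force-controlled mechanical system, with $h$ the position. Assumption 2 says that, if the demonstrator takes over after the first input, every later output is sensitive to that input. Section IV checks both for the inverted pendulum and for linear systems.

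*e) Approach rationale:* The MPC compares $V$ only at points with the same value of $h$, so it cannot see an added function of $h$. We place a copy of the reference cost on a high plateau and cut thin grooves into it along level sets of $h$. A finely spaced set of inputs leads to states from which the demonstrator would travel only through grooves. At those states the Lyapunov inequality holds whatever the shape of the plateau, and the MPC chooses among them as the reference does. Its next decision is then made inside a groove, so we provide a lower plateau for each later step. Independent random offsets keep the MPC from meeting a deeper groove too early.

## III. Inheritance in Lyapunov MPC

Fix a continuous reference terminal cost $\Phi:\mathbb R^n\to\mathbb R$, and let
$$\bar q(x,u)=\ell(x,u)+\Phi(\hat f(x,u)).$$
The function $\Phi$ need not be positive or stabilizing. All proofs are in the Appendix.

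### A. Imitation of an arbitrary terminal cost

Let $d(x)=\min_{u\in\mathbb U}V_0(\hat f(x,u))$, which is continuous. A state $x\in\mathbb X$ is *$r$-free* if $r<d(x)\le1-r$. When $\hat f=f$ and $r<1-\lambda$, every safe state is $r$-free unless it can reach $\Omega(r)$ in one step.

An input $u$ is *$(r,\delta)$-optimal for $\Phi$ at $x$* if $\hat f(x,u)\in\mathbb X_s$ and
$$\bar q(x,u)\le\bar q(x,v)+\delta\quad\text{for all }v\in\mathbb U\text{ with }\hat f(x,v)\in\Omega(1-r). \tag{6}$$

**Theorem 1. Imitation.** *Let Assumptions 1 and 2 hold. Fix $\Phi$, an integer $H\ge1$ and $0<r<\min\{1/2,1-\lambda\}$. There is a constant $C$ such that, for every $0<\delta\le(1-\lambda)r$, there is a finite family $(V_\omega)\subset\mathcal V_r$ with the following properties.*

1. *Each $V_\omega$ equals $V_0$ on $\Omega(r-\delta)$ and is at most $C$ on $\mathbb X_s$.*
2. *Fix any $x_0$ and any maps $f_0,f_1,\dots$. Draw $\omega$ once, uniformly, and run $u_t=K_{V_\omega}(x_t)$, $x_{t+1}=f_t(x_t,u_t)$. With probability at least $1-\delta$, the input $u_t$ is $(r,\delta)$-optimal for $\Phi$ at $x_t$ for every $t<H$ such that $x_0,\dots,x_t$ are $r$-free.*

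The maps $f_t$ are arbitrary. The imitation therefore survives any model error and any disturbance that is independent of $\omega$. One family serves all initial states.

### B. Trajectories and performance

Now let $\hat f=f$, and let the initial state have a Borel probability law $\nu$. Denote by $(\bar x_t,\bar u_t)$ the closed loop obtained by minimizing $\bar q(\bar x_t,\cdot)$ over $\mathbb U$, with $\bar x_0=x_0$, and by $\bar J(x_0)$ its total cost. We call this reference *regular with margin $r_0\in(0,1)$* if, for $\nu$-almost every $x_0$ and all $t\ge0$,

- the minimizer $\bar u_t$ is unique,
- $\bar x_t\in\Omega(1-r_0)$, and
- the origin cannot be reached from $\bar x_t$ in one step.

**Theorem 2. Performance.** *Let $\hat f=f$, let Assumptions 1 and 2 hold, and let the reference be regular with margin $r_0$.*

1. *For all $H\ge1$ and $\epsilon>0$, there is a single $V\in\mathcal V_{r_0}$ whose MPC satisfies*
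$$\nu\big\{x_0:\ \|x_t-\bar x_t\|+\|u_t-\bar u_t\|\le\epsilon\text{ for all }t<H\big\}\ge1-\epsilon.$$
*Consequently $\sup_{V\in\mathcal V_{r_0}}\mathbf E_\nu[J_V]\ge\mathbf E_\nu[\bar J]$.*
2. *If $\bar J$ is $\nu$-essentially bounded and $f(0,u)\ne0$ for all $u\in\mathbb U\setminus\{0\}$, then $\inf_{V\in\mathcal V_{r_0}}\mathbf E_\nu[J_V]\le\mathbf E_\nu[\bar J]$.*

Subject to regularity, the reference may be the optimal value function, or the terminal cost learned from a different demonstrator. For linear systems, regularity can be checked explicitly. Let $K^\star$ and $x^TPx$ denote the gain and cost of the linear quadratic regulator (LQR).

**Corollary 1. Range of the cost.** *Let $f(x,u)=\hat f(x,u)=Ax+Bu$, with $(A,B)$ controllable, $A$ invertible and $\operatorname{rank}B=m<n$. Let Assumption 2 hold for $h(x)=\Pi x$, where $\ker\Pi=\operatorname{im}B$. Let $\nu$ have a density. Suppose that the LQR trajectories from its support stay in $\{V_0<1-r_0\}$, for some $r_0\in(0,1)$, and use inputs in the interior of $\mathbb U$. Then*
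$$\inf_{V\in\mathcal V_{r_0}}\mathbf E_\nu[J_V]=\mathbf E_\nu[x^TPx],\qquad \sup_{V\in\mathcal V_{r_0}}\mathbf E_\nu[J_V]=\infty .$$

Under these conditions, one improvement step from an arbitrarily slow demonstrator can be nearly optimal. One step from the optimal demonstrator can be arbitrarily costly, although it remains safe and exponentially stable. In both cases $\lambda$ and $\alpha$ stay fixed.

### C. Unimodal and well-conditioned objectives

More of the demonstrator is retained when the shape of (3) is restricted. The next two results do not use Assumptions 1 and 2.

**Theorem 3. Unimodal objectives.** *Let $f=\hat f$ be linear and controllable, with one input. Let $K$ be a continuous policy and let $O\subseteq\Omega(1-r)$ be open. Suppose that the plant has a periodic trajectory in $O$ whose input $u_t$ always lies strictly between $K_0(x_t)$ and $K(x_t)$. Then there is $\epsilon>0$ such that*
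$$\operatorname{vol}\{x\in O:|K_V(x)-K(x)|\ge\epsilon\}\ge\epsilon$$
*for every $V\in\mathcal V_r$ for which $q_V(x,\cdot)$ is quasiconvex on $\mathbb U$ at all $x\in O$.*

For $S\succ0$ and a sequence $w$ of length $L$, write $\|w\|_S^2=\sum_{t<L}w_t^TSw_t$.

**Theorem 4. Robustness.** *Let $\hat f=f$ and $V\in\mathcal V_r$. Suppose that, for every $x\in\mathbb S_V$, the function $q_V(x,\cdot)$ is $C^2$ on $\mathbb R^m$ with $2S\preceq\nabla_u^2q_V\preceq2\kappa S$. Run*
$$x_0=0,\qquad u_t=K_V(x_t),\qquad x_{t+1}=f(x_t,u_t+w_t),$$
*and suppose that $x_t\in\mathbb S_V$ and $u_t\in\operatorname{int}\mathbb U$ for $t<L$. Then the demonstrator produces the same states and applied inputs under an input disturbance $w'$ with*
$$\|w'\|_S\le(1+\sqrt\kappa)\,\|w\|_S .$$
*For $\kappa=1$, the factor $2$ cannot be lowered.*

Along such trajectories, any gain bound of the demonstrator from $\|w\|_S$ to the states and applied inputs transfers with this factor. If $V$ is quadratic and $f(x,u)=g(x)+Bu$, one can take $\kappa=1$. With a single input, $S$ is then a scalar and the gain at most doubles, whatever $V$, $\lambda$ and $\alpha$ are.

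## IV. Examples

*a) Constrained inverted pendulum:* The Euler model of [1] has the form
$$\theta^+=\theta+\Delta\dot\theta,\qquad \dot\theta^+=a\dot\theta+b\sin\theta+cu,$$
with $\Delta,a,c>0$. Take $h=\theta$. Let $K_0$ be bounded and real-analytic, for instance a tanh policy network. For fixed $\theta$, the function $\dot\theta\mapsto h(F^t(\theta,\dot\theta))$ is analytic. It equals $\Delta(1+a+\dots+a^{t-1})\dot\theta$ plus a bounded term, so it is non-constant on every interval.

Both assumptions therefore hold for *every* such demonstrator. They also hold for any surrogate that keeps the first equation and whose predicted velocity is non-constant on every interval of inputs.

*b) Linear systems:* Let $A$, $B$ and $\Pi$ be as in Corollary 1. Let $K$ be a continuous piecewise affine policy with finitely many gains $K_i$. We claim that $K_0(x)=K(x)+Ex$ satisfies Assumption 2 for almost every matrix $E$.

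Any nonempty open set of inputs contains a smaller one on which $g_t(x,\cdot)$ is affine, with linear part
$$\Pi\,(A+BK_{i_t}+BE)\cdots(A+BK_{i_1}+BE)\,B.$$
Since $\Pi B=0$, the part of degree $t-1$ in $E$ is $\Pi AB(EB)^{t-1}$. Controllability and $m<n$ give $\Pi AB\ne0$, so this part is nonzero when $EB=I$. Each of these countably many polynomials thus vanishes only on a null set, which proves the claim. In particular, almost every stabilizing linear demonstrator satisfies Assumption 2.

*c) Triple integrator:* Let $x_t=(y_t,y_{t+1},y_{t+2})$, $Q=I$ and
$$y_{t+3}=3y_{t+2}-3y_{t+1}+y_t+u_t.$$
The 6-periodic sequence $y=(2,1,-1,-2,-1,1,\dots)$ is a trajectory with $u_t=y_t$. At its states the deadbeat input, which sets $y_{t+3}=0$, equals $2y_t$.

As $R\to0$, the gain $K^\star$ tends to the deadbeat gain. Indeed, every controller costs at least $y_0^2+2y_1^2+3y_2^2+3y_3^2$, while deadbeat control costs $y_0^2+2y_1^2+3y_2^2+O(R)\|x_0\|^2$.

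Take $R$ small, and take a small stabilizing gain $K_0$ that satisfies Assumption 2. Then $u_t$ lies strictly between $K_0x_t$ and $K^\star x_t$. Let $\nu$ be uniform on a small open ball $O$ about the origin, and scale the periodic trajectory into $O$. Completing the square gives
$$J_V(x)-x^TPx\ge(R+B^TPB)\,|K_V(x)-K^\star x|^2 .$$
By Theorem 3, verified networks with quasiconvex objectives have expected cost bounded away from the optimum. By Corollary 1, general verified networks approach it.

*d) A fully actuated system:* Corollary 1 fails for $m=n$. Take $x^+=x+u$, $\ell=x^2+u^2$, $K_0(x)=-x/200$ and $\mathbb U\supseteq-\mathbb X_s$. By (4), a verified network bounds the demonstrator's cost, so $\alpha V(x)\ge100x^2$ on $\mathbb X_s$. Comparison with the input $-x$ gives $|x+K_V(x)|\le|x|/10$ on $\mathbb S_V$. Hence $J_V(x)\ge1.81x^2$, whereas $P=(1+\sqrt5)/2<1.62$.

## V. Related Work

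Lyapunov terminal costs are the standard route to MPC stability [2]. Performance bounds were given in [4], and [5] shows that an overly large terminal cost can degrade performance. Guarantees relative to a base policy are available when its value function is used [6], [7]. Near-optimality from non-expert MPC demonstrations is proved in [8], where the data include cost values. We vary the certificate instead, keeping the demonstrator fixed.

Control Lyapunov functions were learned from demonstrations in [9]–[12]. The closest of these is [9], which uses inverse optimality [13] to read the learned function as a model of the demonstrator's preferences, and shows that its policy class can reproduce finite data. Our results show that the Lyapunov constraint alone need not identify those preferences. Examples of non-robust nominal MPC appear in [14]. We know of no earlier description of the behaviours generated by the Lyapunov functions of one demonstrator.

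Several proof ingredients are classical. The weighted maximum along an orbit comes from converse Lyapunov theory [15]. The grooves are a finite version of dense open sets of small measure, used in the spirit of sets with prescribed projections [16]. The periodic orbit in Theorem 3 is the usual obstruction to a common Lyapunov function. Theorem 4 uses a dissipation argument of the kind behind inverse-optimal stability margins [17].

## VI. Conclusions

Under Assumptions 1 and 2, a verified Lyapunov network transfers safety and stability while leaving the transient behaviour almost free. In the linear setting of Corollary 1, the quality of the demonstrator affects neither the best nor the worst achievable expected cost. Performance guarantees in that setting must use more than the Lyapunov inequality, for example value information or a restricted class of networks.

These are existence results. We give no bound on network size and do not claim that gradient training finds these networks. Models without a delayed output, including the kinematic car of [1], are not covered. Extending the construction to them is left for future work.

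## Appendix: Proof of the Theorems

We first construct the grooves. Write $\mathbb U(v,\rho)=\{u\in\mathbb U:\|u-v\|\le\rho\}$ and $s_+=\max\{s,0\}$.

**Lemma 1.** *Let Assumption 2 hold, and fix positive integers $H,T,k$ and a radius $\rho>0$. There are continuous functions $c_{j,i}:\mathbb R^p\to[0,1]$, for $0\le j<H$ and $0\le i<k$, with the following properties.*

*(a) For each $j$ and $z$, we have $c_{j,i}(z)<1$ for at most $pT$ indices $i$.*

*(b) Let $\omega\in\{0,\dots,k-1\}^H$, $x\in\mathbb X$ and $v\in\mathbb U$, with $\hat f(x,\mathbb U(v,\rho))\subseteq\mathbb X_s$. Then some $v'\in\mathbb U(v,\rho)$ satisfies $c_{j,\omega_j}(g_t(x,v'))=0$ for all $0\le j<H$ and $1\le t\le T$.*

*Proof.* For $v\in\mathbb U$ and $\sigma>0$, convexity gives
$$\mathbb U(v,\sigma)=\{\operatorname{proj}_{\mathbb U}(v+\sigma e):\|e\|\le1\}.$$
Hence the pairs $(x,v)\in\mathbb X\times\mathbb U$ with $\hat f(x,\mathbb U(v,\sigma))\subseteq\mathbb X_s$ form a compact set. On this set, the sup-norm diameter of $g_t(x,\mathbb U(v,\sigma))$ is continuous, and it is positive by Assumption 2. Let $o_t(\sigma)>0$ be a lower bound for it.

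List the pairs $(j,t)$ as $(j_a,t_a)$, $a=1,\dots,HT$, and put $\rho_0=\rho$. Recursively set $s_a=o_{t_a}(\rho_{a-1}/2)/k$. By uniform continuity, choose $0<\rho_a\le\rho_{a-1}/2$ such that
$$\|g_{t_a}(x,u)-g_{t_a}(x,u')\|_\infty\le s_a/4$$
whenever $x\in\mathbb X$, $u,u'\in\mathbb U$ and $\|u-u'\|\le\rho_a$. Define
$$c_{j,i}(z)=\min_{a:\,j_a=j}\ \min_{1\le e\le p}\ \min\Big\{1,\ \big(4\operatorname{dist}(z_e/s_a,\ i+k\mathbb Z)-1\big)_+\Big\}.$$
Each of the $pT$ terms is below one only when the distance is below $1/2$, which happens for at most one $i$. This proves (a).

For (b), start from $v_0=v$, and suppose that $\mathbb U(v_{a-1},\rho_{a-1})\subseteq\mathbb U(v,\rho)$. Some coordinate of $g_{t_a}(x,\cdot)$ maps the compact connected set $\mathbb U(v_{a-1},\rho_{a-1}/2)$ onto a closed interval of length at least $ks_a$. So at some point $v_a$ of this set, that coordinate lies in $s_a(\omega_{j_a}+k\mathbb Z)$. Then $c_{j_a,\omega_{j_a}}(g_{t_a}(x,\cdot))$ vanishes on $\mathbb U(v_a,\rho_a)\subseteq\mathbb U(v_{a-1},\rho_{a-1})$. The sets are nested, so $v'=v_{HT}$ meets all the requirements. ∎

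### Proof of Theorem 1

*a) Constants:* Choose $T\ge1$ with $\lambda^T\le r$, and let $\beta=2/\lambda$. Let $\phi=\Phi/\alpha-V_0+\text{const}$, with the constant and a number $b$ chosen so that $1\le\phi\le b$ on $\mathbb X_s$. Define the plateau heights
$$M_H=0,\qquad M_j=\beta^T(b+M_{j+1}),\quad j=H-1,\dots,0,-1 .$$
They decrease with $j$ and do not depend on $\delta$.

Given $\delta$, let $\eta=\min\{1/2,\delta/(2\alpha)\}$, and choose an integer $k\ge pTH/\delta$. Choose $\rho>0$ such that, on $\mathbb X\times\mathbb U$, changing the input by at most $\rho$ changes $V_0\circ\hat f$ by at most $r/2$ and $\bar q$ by at most $\delta/2$. Apply Lemma 1. For $\omega\in\{0,\dots,k-1\}^H$, abbreviate $c_j=c_{j,\omega_j}$.

*b) Construction:* Let $\chi=\min\{1,(V_0-r+\delta)_+/\delta\}$. It vanishes on $\Omega(r-\delta)$ and equals one where $V_0\ge r$. For $y\in\mathbb X_s$ and $0\le j<H$, put
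$$\psi_j(y)=\chi(y)\big(\phi(y)+M_jc_j(h(y))\big),\qquad Z_j(y)=\max_{0\le t\le T}\beta^t\psi_j(F^t(y)).$$
The function $Z_j$ is continuous and vanishes on the $F$-invariant set $\Omega(r-\delta)$. Since $\lambda^{T+1}\le\lambda r\le r-\delta$, we have $\psi_j(F^{T+1}(y))=0$. Therefore, on $\mathbb X_s$,
$$0\le Z_j\le M_{j-1},\qquad Z_j\circ F\le\tfrac\lambda2\,Z_j. \tag{7}$$

The function $\sqrt{Z_j(y)}/\|y\|$, extended by zero at the origin, is continuous on $\mathbb X_s$. Every continuous function on a compact subset of $\mathbb R^n$ is a uniform limit of ReLU networks [18]. Take a close approximation, subtract its error bound and apply one more ReLU. This gives a network $\mathcal N_j\ge0$ such that $W_j(y)=\|y\|^2\mathcal N_j(y)^2$ satisfies
$$Z_j-\eta\le W_j\le Z_j\quad\text{on }\mathbb X_s. \tag{8}$$
We make this choice once for each pair $(j,\omega_j)$, so $W_j$ depends on $\omega$ only through $\omega_j$.

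We also need a wall at the boundary. Let
$$D=2+M_{-1}+\alpha^{-1}\max_{\mathbb X\times\mathbb U}\ell.$$
Let $2\sigma>0$ be the sup-norm distance from $\Omega(1-r/2)$ to $\{V_0\ge1\}$, and let $\{y_i\}$ be a finite $\sigma$-net in $\Omega(1-r/2)$. A large multiple $\mathcal N_*$ of $(\min_i\|y-y_i\|_\infty-\sigma)_+$ is a ReLU network for which $W_*(y)=\|y\|^2\mathcal N_*(y)^2$ vanishes on $\Omega(1-r/2)$ and is at least $D$ outside $\mathbb X_s$. It depends on neither $\delta$ nor $\omega$.

Set
$$V_\omega=V_0+\max\{W_*,W_0,\dots,W_{H-1}\}.$$
This has the form (1): append the block $\max\{\mathcal N_*,\mathcal N_0,\dots,\mathcal N_{H-1}\}\,I$ to the matrix output of $V_0$. Property 1 follows from (7) and (8), with $C=1+M_{-1}+\max_{\mathbb X_s}W_*$.

*c) Verification:* The set $\{V_\omega\le1+M_{-1}\}$ contains $\Omega(1-r/2)$ and lies in $\mathbb X_s$.

Let $y\in\mathbb X_s$. Since $V_0(F(y))\le\lambda<1-r$, we have $W_*(F(y))=0$. If $V_0(y)\le r$, then $F(y)\in\Omega(r-\delta)$ and $W_j(F(y))=0$. Otherwise $Z_j(y)\ge\phi(y)\ge1$, so (8) gives $W_j(y)\ge Z_j(y)/2$, and
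$$W_j(F(y))\le Z_j(F(y))\le\tfrac\lambda2Z_j(y)\le\lambda W_j(y).$$
Together with (2), this shows that $V_\omega\in\mathcal V_r$ for every $\omega$.

*d) One MPC step:* We claim the following. *If $x$ is $r$-free and $c_j(\xi(x))=1$, then $K_{V_\omega}(x)$ is $(r,\delta)$-optimal for $\Phi$ and does not depend on $\omega_{j+1},\dots,\omega_{H-1}$.*

Since $x$ is $r$-free, some input leads into $\Omega(1-r)$, and its objective value is less than $\alpha D$. So for every $\omega$, all minimizers lead into $\mathbb X_s$.

Let $G=\max_{0\le i<H}M_ic_i(\xi(x))$. Then $G\ge M_j$, and the maximum is attained at some $i\le j$. For any $y=\hat f(x,u)\in\mathbb X_s$ with $u\in\mathbb U$, we have $\chi(y)=1$ and $h(y)=\xi(x)$. The term $t=0$ in $Z_i$ and (8) give
$$\max_{i\le j}W_i(y)\ge\phi(y)+G-\eta\ge M_j. \tag{9}$$
By (7), $W_i(y)\le M_{i-1}\le M_j$ for $i>j$. Thus $V_\omega(y)$ does not depend on the later indices, and neither does the set of minimizers.

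Now let $v\in\mathbb U$ satisfy $\hat f(x,v)\in\Omega(1-r)$. By the choice of $\rho$, $\hat f(x,\mathbb U(v,\rho))\subseteq\Omega(1-r/2)$. Take $v'$ from Lemma 1(b), and let $y'=\hat f(x,v')$. Then $W_*(y')=0$, and $c_i(h(F^t(y')))=0$ for all $i$ and $1\le t\le T$. Since $\beta^Tb\le M_j\le G$, every $i$ satisfies
$$Z_i(y')\le\max\{\phi(y')+M_ic_i(\xi(x)),\ \beta^Tb\}\le\phi(y')+G. \tag{10}$$
For $u=K_{V_\omega}(x)$ and $y=\hat f(x,u)$, optimality together with (8)–(10) gives
$$\ell(x,u)+\alpha\big(V_0(y)+\phi(y)+G-\eta\big)\le\ell(x,v')+\alpha\big(V_0(y')+\phi(y')+G\big).$$
The function $\alpha(V_0+\phi)$ differs from $\Phi$ by a constant. Hence
$$\bar q(x,u)\le\bar q(x,v')+\alpha\eta\le\bar q(x,v)+\delta,$$
which proves the claim.

*e) The closed loop:* Let $\mathcal E_t$ be the event that $x_0,\dots,x_t$ are $r$-free and $c_j(\xi(x_j))=1$ for all $j<t$. Suppose that $\omega\in\mathcal E_t$ and that $\omega'$ agrees with $\omega$ in positions $0,\dots,t-1$. Applying the claim successively at $j=0,\dots,t-1$ shows that $\omega'$ produces the same states $x_0,\dots,x_t$.

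So $\mathcal E_t$, and the state $x_t$ on this event, are determined by $\omega_0,\dots,\omega_{t-1}$. The index $\omega_t$ is independent of these, and Lemma 1(a) gives
$$\mathbf P\big(\mathcal E_t\cap\{c_t(\xi(x_t))<1\}\big)\le pT/k\le\delta/H.$$
Outside the union of these $H$ events, induction shows that $c_t(\xi(x_t))=1$ whenever $t<H$ and $x_0,\dots,x_t$ are $r$-free. The claim then gives property 2. ∎

*Extension of Theorem 1:* The proof uses only that $\ell$ is continuous and nonnegative. It therefore covers a horizon $N$ and a discount $\gamma$. Read $u$ as the input sequence, $\hat f$ as the predicted terminal state, $\ell$ as the accumulated cost and $\alpha$ as $\gamma^N\alpha$. Assumptions 1 and 2 must then hold for this $N$-step map.

### Proof of Theorem 2

Fix $H$ and $0<r<\min\{r_0,1/2,1-\lambda\}$, so that $\mathcal V_r\subseteq\mathcal V_{r_0}$. Apply Theorem 1 with $f_t=f$, along a sequence $\delta\to0$. For a given $x_0$, call $\omega$ *good* if the event in property 2 occurs. Let
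$$\tau=\inf\{t:d(\bar x_t)\le r\}.$$
Regularity gives $d(\bar x_t)>0$ for all $t$, so $\tau\to\infty$ almost surely as $r\to0$.

*a) Convergence:* We claim that for almost every $x_0$, uniformly over good $\omega$,
$$u_t\to\bar u_t,\qquad x_{t+1}\to\bar x_{t+1}\qquad\text{for all }t<\min\{\tau,H\}. \tag{11}$$
Take any sequence of good indices and argue by induction on $t$. We have $x_t\to\bar x_t$, the point $\bar x_t$ is interior to $\mathbb X$, and
$$r<d(\bar x_t)\le V_0(\bar x_{t+1})<1-r.$$
So eventually $x_t$ is $r$-free and $\bar u_t$ is an allowed comparison input in (6). Every limit point of $u_t$ therefore minimizes $\bar q(\bar x_t,\cdot)$, and equals $\bar u_t$ by uniqueness. Continuity of $f$ completes the step.

*b) Part 1:* Choose $r$ with $\nu(\tau<H)<\epsilon$. By (11) and dominated convergence, the joint probability over $(x_0,\omega)$ that the error bound fails is below $\epsilon$ for small $\delta$. Some $\omega$ does at least as well as the average.

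As $\epsilon\to0$, the resulting networks satisfy
$$\liminf\mathbf E_\nu[J_V]\ge\mathbf E_\nu\sum_{t<H}\ell(\bar x_t,\bar u_t).$$
Letting $H\to\infty$ gives the bound on the supremum.

*c) Part 2:* For $t<\tau$ we have $V_0(\bar x_{t+1})>r$, so the state cost at $\bar x_{t+1}$ is bounded below by a positive constant. Since $\bar J$ is essentially bounded, we may choose $H$, depending on $r$, with $\tau\le H$ almost surely. Exclude the countably many $r$ that are atoms of the law of some $d(\bar x_t)$. Then $d(\bar x_\tau)<r$ almost surely.

Let $v$ attain $d(\bar x_\tau)$. For small $\delta$ and good $\omega$, (11) gives $f(x_\tau,v)\in\Omega(r-\delta)$, where $V_\omega=V_0$. By (5),
$$J_{V_\omega}(x_\tau)\le q_{V_\omega}(x_\tau,v)\le\ell(x_\tau,v)+\alpha r.$$
For every $\omega$ we also have $J_{V_\omega}(x_0)\le\alpha C$, and $C$ does not depend on $\delta$. Define
$$e_r(x)=\max\{\ell(x,v):v\in\mathbb U,\ V_0(f(x,v))\le r\}.$$
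Then, for almost every $x_0$,
$$\limsup_{\delta\to0}\mathbf E_\omega[J_{V_\omega}(x_0)]\le\bar J(x_0)+e_r(\bar x_\tau)+\alpha r .$$
The reverse Fatou lemma, with the bound $\alpha C$, yields
$$\inf_{V\in\mathcal V_{r_0}}\mathbf E_\nu[J_V]\le\mathbf E_\nu[\bar J]+\mathbf E_\nu[e_r(\bar x_\tau)]+\alpha r.$$

Finally let $r\to0$. Then $\tau\to\infty$, and $\bar x_\tau\to0$ because $\bar J$ is finite. Any limit point $v$ of inputs attaining $e_r(\bar x_\tau)$ satisfies $f(0,v)=0$, so $v=0$. Thus $e_r(\bar x_\tau)\to0$ boundedly, and the result follows. ∎

### Proof of Corollary 1

For $w\in\mathbb R^m$, choose $z$ with $B^Tz=(R+B^TPB)w$, and let $\Phi(y)=y^TPy-2z^Ty$. The unique unconstrained minimizer of $\bar q(x,\cdot)$ is $K^\star x+w$. The matrix
$$A+BK^\star=(I+BR^{-1}B^TP)^{-1}A$$
is Schur stable and invertible.

The LQR trajectories from the support of $\nu$, together with the origin, form a compact set. Adding $w$ to the input moves them by $O(\|w\|)$, uniformly in time. So for small $w$ they stay in $\Omega(1-r_0)$ with inputs in $\mathbb U$, and they are the reference trajectories.

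The origin is reachable from $x$ in one step only if $x$ lies in the proper subspace $A^{-1}\operatorname{im}B$. Each $\bar x_t$ is an invertible affine function of $x_0$, so it avoids this subspace almost surely. The reference is therefore regular.

For $w=0$, we have $\bar J(x)=x^TPx$, which is also a lower bound for every controller. Part 2 of Theorem 2 gives the infimum. For small $w\ne0$, the identity $\bar u_t-K^\star\bar x_t=w$ keeps the stage cost bounded away from zero. Hence $\bar J=\infty$, and part 1 gives the supremum. ∎

### Proof of Theorem 3

Repeat the periodic trajectory until its period $L$ is at least $n$. The $L$-periodic state and input sequences of the plant form a finite-dimensional vector space. By controllability, evaluation of any one state $x_t$ maps this space onto $\mathbb R^n$. Draw a trajectory uniformly from a small ball in this space, centred at the given one. Then each $x_t$ has a density bounded by some $\Lambda$, and the trajectory is almost surely nonzero.

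Take the ball and $0<\epsilon<1/(L\Lambda)$ so small that every $x_t$ lies in $O$, and every $u_t$ lies between $K_0(x_t)$ and any number within $\epsilon$ of $K(x_t)$. These choices do not depend on $V$.

Suppose that the set in the theorem has volume below $\epsilon$. By the union bound, some nonzero trajectory in the ball avoids it. Along this trajectory $u_t$ lies between $K_0(x_t)$ and $K_V(x_t)$, so quasiconvexity and (4) give
$$\ell(x_t,u_t)+\alpha V(x_{t+1})\le\alpha V(x_t).$$
Summing over a period gives $\sum_{t<L}\ell(x_t,u_t)\le0$, a contradiction. ∎

### Proof of Theorem 4

Let $e_t=u_t-K_0(x_t)$. The gradient of $q_V(x_t,\cdot)$ vanishes at the interior minimizer $u_t$. The two Hessian bounds and (4) give
$$\begin{aligned}
\alpha V(x_{t+1})&\le q_V(x_t,u_t+w_t)\le q_V(x_t,u_t)+\kappa\,w_t^TSw_t\\
&\le q_V(x_t,K_0(x_t))-e_t^TSe_t+\kappa\,w_t^TSw_t\\
&\le\alpha V(x_t)-e_t^TSe_t+\kappa\,w_t^TSw_t .
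\end{aligned}$$
Summing, with $V(x_0)=0$ and $V\ge0$, gives $\|e\|_S\le\sqrt\kappa\,\|w\|_S$. The applied input is $K_0(x_t)+w'_t$ with $w'=w+e$, which proves the bound.

For sharpness, take $x^+=u$, $K_0(x)=-ax$ with $0<a<1$, and $V=V_0$ quadratic. Then $\kappa=1$, $K_V=0$ and $w'_t=w_t+aw_{t-1}$ for $t\ge1$. For a small constant disturbance, $\|w'\|_S/\|w\|_S\to1+a$ as $L\to\infty$. Letting $a\to1$ gives the factor $2$. ∎
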